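# A Sharp Second-Order Limit to Spatially Biased Foraging with Directional Sensors or in Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents searches a convex planar environment for Poisson targets, using sensors of small range $r$, and visits the targets it finds. Enright and Frazzoli found the leading term, of order $1/r$, of the optimal waiting time. We study the remainder for Lipschitz target densities bounded away from zero. A new policy comes within $O(r^{-1/3})$ of the leading term. We prove that no policy achieves a smaller order in two settings. The first is a sensor of fixed orientation shaped as a centrally symmetric convex polygon or a noncircular ellipse, under a nondegeneracy condition on the gradient of the density. The second is a disk sensor in any nonzero steady wind slower than the agents, provided the density varies across the wind. For a disk in still air, we prove the same lower bound for a family of uniformly smooth positive densities whose minimum tends to zero with $r$.

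## I. Introduction

A vehicle on a surveillance mission must decide how often to return to each part of its territory. When its sensor is small, this decision accounts for almost all of the delay experienced by the incidents it is looking for.

Enright and Frazzoli [1] studied this question as a limited-sensing version of the Dynamic Traveling Repairman Problem (DTRP) [2], extending their work with Huynh [3]. For $m$ agents of speed $v$, disk sensors of radius $r\to0^+$ and a piecewise uniform target density $\varphi$, they showed that the optimal system time is asymptotic to
$$\frac1{4mvr}\Big(\int\sqrt{\varphi}\Big)^2 .$$
Each point should be searched at regular intervals, with frequency proportional to $\sqrt\varphi$. They give no rate of convergence. They do observe that, at a fixed radius, accurate frequencies must be traded against transitions between tiles, and that other sensor shapes change their results only by a constant. We ask how far this trade-off can be improved by an arbitrary policy.

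The obstruction we find is simple to describe. One stroke of a sweep passes, at almost the same moment, through places whose ideal revisit periods differ. Giving a stroke of length $h$ a single period incurs a relative loss of order $h^2$. Ending the stroke incurs a relative loss of order $r/h$. These balance at $h=r^{1/3}$, for an additive loss of order $r^{-1/3}$. The difficulty is to prove this for policies that have no fixed tiles or lanes, and may tilt and reconnect their strokes on every visit.

Square-root rules also occur in broadcast scheduling [4], where the cost of making schedules regular has been studied in detail [5], [6]. A server in those models can move freely between items, so the obstruction above is absent. Garrec [7] obtained the leading term of a planar patrolling game with a small detection radius. We know of no earlier published determination of the order of the remainder for the problem of [1], [3]. Our lower bound borrows an idea from De Philippis and Rindler [8], who credit Allard's strong constancy lemma: a weak-type singular integral estimate can prevent an approximate solution of a linear differential system from concentrating.

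The contributions are as follows, for Lipschitz densities bounded away from zero.

1. For symmetric polygonal and noncircular elliptical sensors, every policy exceeds the leading term by at least $cr^{-1/3}$. We require that, on a set of positive area, the density varies along each of the sensor's best headings (Theorem 7).
2. For the disk in still air, the same bound holds for a family of densities $\varphi_r$ with uniformly bounded derivatives and $\min\varphi_r\to0$ (Theorem 8).
3. For every centrally symmetric convex sensor, including the disk, a policy with remainder $O(r^{-1/3})$ exists. It needs no communication once the environment has been divided (Theorems 10 and 11).
4. For the disk in a steady wind of speed $0<V<v$, the remainder is $\Theta(r^{-1/3})$ whenever the density varies across the wind (Theorem 12).

We do not determine the remainder for a fixed density with a disk in still air.

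Section II gives the model and the results we quote. Section III proves the lower bounds, and Section IV presents the single-agent policy. Section V treats teams, with and without wind. Section VI concludes.

## II. Problem Formulation and Previous Results

The environment $\mathcal Q\subset\mathbb R^2$ is compact and convex, with nonempty interior. It is initially empty. Targets appear as a Poisson process of intensity $\lambda\varphi(q)\,dq\,dt$, where $\varphi$ is a Lipschitz probability density bounded away from zero. There are $m$ agents, which move in $\mathcal Q$ at speed at most $v$ and serve a target by reaching its location.

An agent at $p$ *sees* its footprint $p+rF$. The set $F$ is compact, convex and symmetric about the origin, with nonempty interior. The model of [1] is the case of the unit disk. A policy may be centralized and randomized and may use its entire history, but it learns about a target only by seeing it. We impose no constraint on spatial bias.

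If $n(t)$ targets are outstanding at time $t$, the system time is
$$\overline T_\pi=\limsup_{H\to\infty}\frac1{\lambda H}\int_0^H \mathrm E[n(t)]\,dt,\qquad \overline T_{\rm opt}=\inf_\pi\overline T_\pi .$$
By Little's formula, this agrees with the definition in [1] when the limits used there exist.

Let $W=\operatorname{diam}F$ and $N(u)=2\max_{x\in F}x\cdot u^\perp$. Area enters the footprint of an agent with velocity $u$ at rate $rN(u)\le rW|u|$. The *best headings* are the elements of
$$\mathcal E=\{e:\ |e|=1,\ N(e)=W\}.$$
We call $F$ *directional* if $\mathcal E$ is finite and, for some $c>0$,
$$W-N(u)\ge c\operatorname{dist}(u,\mathcal E)^2\qquad(|u|\le1).\tag{1}$$
By homogeneity it suffices to check unit vectors. Symmetric polygons are directional, because $N$ is a maximum of finitely many sinusoids of the heading. Noncircular ellipses are directional, because $N$ has two maxima on the unit circle and both are nondegenerate.

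Put
$$\Phi=\int_{\mathcal Q}\sqrt\varphi,\qquad \Lambda=mvrW,\qquad \tau(q)=\frac{\Phi}{\Lambda\sqrt{\varphi(q)}},\qquad T_*=\frac{\Phi^2}{2\Lambda}.$$
Thus $\Lambda$ is the search capacity of the team, and $\tau(q)$ is the ideal revisit period.

**Theorem 1 ([1]).** *For the disk, $\liminf_{r\to0^+}\overline T_{\rm opt}/T_*\ge1$. For piecewise uniform densities, the ratio tends to $1$.*

We use three standard facts. The first is Mecke's formula [9, Thm. 4.1]. For a Poisson process $\mathcal P$ with diffuse intensity $\mu$, and for $g\ge0$,
$$\mathrm E\sum_{x\in\mathcal P}g(x,\mathcal P)=\int\mathrm E\,g(x,\mathcal P\cup\{x\})\,\mu(dx).$$
The second follows from the mixed-area formula [10], since $F$ lies in a disk of radius $W/2$. Writing $|\cdot|$ for area, every compact convex set $K$ satisfies
$$|K+F|\le|K|+|F|+\tfrac W2\operatorname{Per}K.\tag{2}$$
The third is the following multiplier theorem.

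**Theorem 2 (Hörmander–Mikhlin [11, Thm. 5.2.7]).** *Let $M$ be a Fourier multiplier operator on $\mathbb R^2$ whose symbol is smooth away from $0$ and homogeneous of degree zero. Then*
$$|\{|Mg|>\theta\}|\le C\|g\|_1/\theta\qquad(g\in L^1\cap L^2,\ \theta>0),$$
*where $C$ depends only on the $C^2$ norm of the symbol on the unit circle.*

Until wind is introduced, we choose the unit of time so that $v=1$. Constants $c,C$ and implied constants may depend on $\mathcal Q,F,\varphi,m,\lambda$, but never on $r$ or on the policy.

## III. Lower Bounds on the Optimal System Time

### A. Patrols and their waste

A *patrol* consists of $m$ admissible piecewise linear trajectories with a common period $P$. We write $\langle\cdot\rangle$ for the time average. The *age* $a(q,t)$ is the time since $q$ was last seen, and the mean age is $\bar a=\langle\int\varphi\,a\,dq\rangle$.

**Lemma 3.** *$\overline T_{\rm opt}\ge\inf\bar a$, where the infimum is over all patrols.*

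*Proof:* Take a policy with $\overline T_\pi<\infty$, and start all ages from zero at time $0$. Inserting an extra target does not change the motion until that target is seen. By Mecke's formula, the expected number of undetected targets at time $t$ is therefore $\lambda\,\mathrm E\int\varphi(q)a(q,t)\,dq$. Hence, for large $H$, some realization satisfies
$$\int_0^H\!\!\int\varphi\,a\le(\overline T_\pi+o(1))H.$$

We may take this realization to be piecewise linear. Indeed, the union of the footprints over a time interval differs from the union of their interiors by a null set, since the difference contains none of its own density points. Each point of the latter union is still seen during that interval by all sufficiently fine interpolations. By dominated convergence, interpolation increases the integral by arbitrarily little.

Append a motion of fixed duration $B$ that sweeps $\mathcal Q$ and returns the agents to their starting points, and repeat periodically. Let $g_1,g_2$ be the lengths of the initial and final unseen intervals of $q$ in $[0,H]$. The age integral at $q$ increases by at most $B(g_1+g_2)+2B^2$. Since $g_i^2\le2\int_0^Ha\,dt$, the total increase is $O(\sqrt H)$ for fixed $r$ and $\pi$. Let $H\to\infty$. ∎

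Fix a patrol of finite mean age. An *entry* of $q$ is an instant at which $q$ enters the footprint of an agent, counted once for each such agent. Every maximal unseen interval of $q$ ends with an entry. Give one such entry a *blind time* $b$ equal to the length of the interval, and give all other entries $b=0$.

With sums running over the entries of $q$ in one period, define
$$w_1=1-\frac1{\Lambda P}\int_{\mathcal Q}\sum 1\,dq,\qquad w_2=\frac1{\Lambda P}\int_{\mathcal Q}\sum\Big(\frac b{\tau(q)}-1\Big)^2dq .$$
Both are nonnegative. We call $w=w_1+w_2$ the *waste*. Entries with $b\le\tau/2$ occur at a rate of at most $4w_2\Lambda$, so
$$\text{entries in $\mathcal Q$ with $b>\tau/2$ occur at rate at least }(1-4w)\Lambda.\tag{3}$$
Let $\kappa(q)$ be the fraction of time for which $q$ is seen. Then $\int\kappa\le mr^2|F|$.

**Lemma 4.** *Every patrol of finite mean age satisfies*
$$\bar a=T_*(1+w)-\int\varphi\tau\kappa=T_*(1+w)-O(r).$$

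*Proof:* We have $\bar a=(2P)^{-1}\int\varphi\sum b^2$ and $\sum b=P(1-\kappa)$. Substitute $b^2=2\tau b-\tau^2+(b-\tau)^2$, and use $\int\varphi\tau=2T_*$ and $\varphi\tau^2=2T_*/\Lambda$. The three terms contribute $2T_*-\int\varphi\tau\kappa$, $-T_*(1-w_1)$ and $T_*w_2$. Finally, $\varphi\tau=\Phi\sqrt\varphi/\Lambda=O(1/r)$. ∎

We shall observe a patrol through smoothed entry rates. For probability densities $\chi$ on the plane and $\eta$ on the line, let
$$\rho_\chi(t)=\int\chi(q)\sum_{\text{all entries $s$ of }q}\eta(t-s)\,dq .$$
If $\chi$ is supported in $\mathcal Q$, $\tau'>0$ and $f=\tau'\rho_\chi-1$, then
$$\Big\langle\Big|\int_t^{t+\tau'}\!f\Big|\Big\rangle\le\tau'\int\chi(q)\Big(\kappa(q)+\frac1P\sum|b-\tau'|\Big)dq.\tag{4}$$
To see this, let $n_q(t)=\sum_s\mathbf 1_{[s-\tau',s)}(t)$ count the entries in $(t,t+\tau']$. For almost every $t$,
$$1=\mathbf 1[q\text{ is seen at }t]+\sum_s\mathbf 1_{[s-b,s)}(t).$$
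So $\langle|n_q-1|\rangle$ is at most the bracket in (4). The claim follows from $\int_t^{t+\tau'}f=\tau'\int\chi(q)\,(\eta*(n_q-1))(t)\,dq$.

### B. Small waste forces straight strokes

**Lemma 5.** *Let $F$ be directional and $r$ small. For each trajectory $\gamma$ of a patrol there is a periodic, piecewise constant function $e(t)\in\mathcal E$ with at most $Cw/r$ jumps per unit time, such that*
$$\langle|\gamma'-e|\rangle\le C\sqrt w .$$

*Proof:* First scale space and time so that $r=1$. Consider a time interval $I$ of length $\ell\le\ell_0$, where $\ell_0$ is chosen below and depends only on $F$. Define $\omega\in[0,1]$ by
$$|\gamma(I)+F|-|F|=(1-\omega)W\ell.$$
We claim that some $e\in\mathcal E$ satisfies
$$\int_I|\gamma'-e|\le C\ell\sqrt\omega.\tag{5}$$

Let $\tilde e(t)$ be a best heading nearest to $\gamma'(t)$. Since $(1-\omega)W\ell\le\int_IN(\gamma')$, inequality (1) gives
$$D:=\int_I|\gamma'-\tilde e|\le C\ell\sqrt\omega.$$
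Let $e$ be the most frequent value of $\tilde e$, and let $J$ be the time spent at other values. Then
$$\ell^2-\Big|\int_I\tilde e\Big|^2=\frac12\iint_{I\times I}|\tilde e(s)-\tilde e(t)|^2\ge c\ell J .$$
Thus the endpoints of the path are at most $\ell-c_1J+D$ apart, where $c_1>0$ depends only on $F$.

The convex hull of $\gamma(I)$ therefore has perimeter at most $2\ell-c_1J+D$. Its extent is at most $\ell$ along $e$ and at most $J+D$ across $e$. By (2),
$$(1-\omega)W\ell\le\ell(J+D)+\tfrac W2(2\ell-c_1J+D).$$
With $\ell_0=c_1W/4$, this gives $J\le C(\omega\ell+D)$. Since $\int_I|\gamma'-e|\le D+2J$, the claim follows.

Return to the original scale. Replace $P$ by a multiple if necessary, and divide the period into equal blocks of length between $\ell_0r/4$ and $\ell_0r/2$. Apply (5) to the union of blocks $k$ and $k+1$, obtaining $\omega_k$ and $e_k$. An entry with $b>\tau/2>\ell_0r$ adds a new point to the set swept in such a union. By (3), the mean of $\omega_k$ over blocks and agents is at most $4w$.

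Set $e(t)=e_k$ on block $k$. The average bound follows from (5) and Cauchy–Schwarz. On the overlap of consecutive unions, (5) gives
$$|e_k-e_{k+1}|\le C(\sqrt{\omega_k}+\sqrt{\omega_{k+1}}).$$
As $\mathcal E$ is finite, a jump requires $\omega_k+\omega_{k+1}\ge c$. This bounds the number of jumps. ∎

### C. Signals with slightly different periods

The next lemma concerns signals that nearly average to zero over windows of slightly different lengths. If one of them is close to a linear combination of the others, it must be small most of the time.

**Lemma 6.** *Let $f_0,\dots,f_k$ be smooth real functions with a common period. Let $\tau_0,\dots,\tau_k\ge d>0$. For $i\ge1$, let $d\le|\tau_i-\tau_0|\le Bd$ and $|c_i|\le B$. Suppose that*

*(a) $\langle|\int_t^{t+\tau_i}f_i|\rangle\le\alpha d$ for all $i$;*

*(b) $\langle|f_i'|\rangle\le\alpha/d$ for all $i$;*

*(c) $\langle|f_0-\sum_{i\ge1}c_if_i|\rangle\le\alpha$.*

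*Then, for every $\theta>0$, the fraction of time for which $|f_0|>\theta$ is at most $C(k,B)\,\alpha/\theta$.*

*Proof:* By (a), $|\langle f_i\rangle|\le\alpha$. The claim is trivial for $\theta\le2\alpha$. We may therefore subtract the means, changing $\alpha$ and $\theta$ only by constant factors. Each $f_i$ then has a periodic antiderivative $u_i$.

Put $d_i=\tau_i-\tau_0$ and $\beta_i=d_i/d$. Define bounded Lipschitz functions on the plane by
$$U_i\big(x,(j+s)d\big)=(1-s)\,u_i(x+j\tau_0)+s\,u_i(x+(j+1)\tau_0),$$
for $j\in\mathbb Z$ and $0\le s\le1$. Let
$$E_i=(\partial_y+\beta_i\partial_x)U_i,\qquad G=\partial_xU_0-\sum_{i\ge1}c_i\,\partial_xU_i .$$
By (c), the mean of $|G|$ on each horizontal line is at most $\alpha$.

To bound $E_i$, write $t=x+j\tau_0$ and $\varepsilon_i(t)=u_i(t+\tau_i)-u_i(t)$. The quantity $dE_i$ is a convex combination of
$$\varepsilon_i(t-d_i)+\big[u_i(t-d_i)-u_i(t)+d_if_i(t)\big]$$
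and
$$\varepsilon_i(t)-\big[u_i(t+\tau_i)-u_i(t+\tau_0)-d_if_i(t+\tau_0)\big].$$
Each bracket is a Taylor remainder of mean modulus at most $d_i^2\langle|f_i'|\rangle/2$. By (a) and (b), $|E_i|$ has mean at most $C\alpha$ on almost every horizontal line.

Multiply all the $U_i$ by one cutoff, equal to $1$ on $[-X,X]^2$, supported in $[-2X,2X]^2$, and with gradient $O(1/X)$. Redefine $E_i$ and $G$ accordingly. Their $L^1$ norms are at most $C\alpha X^2+o(X^2)$ as $X\to\infty$.

Let $(\xi,\zeta)$ be the Fourier variables. Choose $\psi$ smooth away from $0$ and homogeneous of degree zero, equal to $1$ for $|\zeta|\le|\xi|/4$ and to $0$ for $|\zeta|\ge|\xi|/2$. Then
$$\widehat{\partial_xU_0}=(1-\psi)\frac\xi\zeta\,\widehat{E_0}+\psi\,\widehat G+\sum_{i\ge1}c_i\,\psi\,\frac{\xi}{\zeta+\beta_i\xi}\,\widehat{E_i}.$$
Since $1\le|\beta_i|\le B$ for $i\ge1$, Theorem 2 applies uniformly to every symbol here. Hence
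$$|\{|\partial_xU_0|>\theta/4\}|\le C\alpha X^2/\theta+o(X^2).$$

Inside $[-X,X]^2$ we have $\partial_xU_0=(1-s)f_0(t)+sf_0(t+\tau_0)$. If $|f_0(t)|>\theta$, this affine function of $s$ has modulus greater than $\theta/4$ on at least $3/5$ of $[0,1]$. Divide by $X^2$ and let $X\to\infty$. ∎

### D. The second-order bounds

We use the following condition on the density.

**(V)** The set of points at which $\nabla\varphi\cdot e\ne0$ for every $e\in\mathcal E$ has positive area.

For a directional footprint and a continuously differentiable density, one such point suffices.

**Theorem 7.** *Let $F$ be directional and let $\varphi$ satisfy (V). There is $c>0$ such that, for all small $r$, every patrol has $\bar a\ge T_*+cr^{-1/3}$. Consequently,*
$$\overline T_{\rm opt}\ge T_*+cr^{-1/3}.$$

*Proof:* Put $h=r^{1/3}$. By Lemmas 3 and 4, it suffices to rule out
$$w\le\delta^6h^2\tag{6}$$
for one fixed $\delta>0$ and all small $r$. Assume (6). All constants below are independent of $\delta\in(0,1)$, and $r$ is small in terms of $\delta$.

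*Step 1: observation points.* By (V), we can write $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$ with signs chosen so that $e_j\cdot\nabla(\varphi^{-1/2})>0$ for all $j$ on a set of positive area. For $I\subseteq\{1,\dots,n\}$, let
$$z_I=z+h\sum_{j\in I}e_j.$$
At every interior point of differentiability in that set,
$$\varphi^{-1/2}(z_I)-\varphi^{-1/2}(z)\ge c_zh\qquad(I\neq\emptyset,\ h<h_z).$$
By countable additivity, $c_z$, $h_z$ and the distance to $\partial\mathcal Q$ are bounded below on a subset $Z$ of positive area. Together with the Lipschitz bound, this gives constants $c_2,B$ such that
$$d\le\tau(z_I)-\tau(z)\le Bd,\qquad d=c_2h^{-2},\tag{7}$$
for all $z\in Z$ and $I\ne\emptyset$.

Set
$$R=\delta^2h^2,\qquad \Delta=\frac1{\delta h^2}.$$
Obtain $\chi$ and $\eta$ by rescaling fixed smooth probability densities, so that they are supported in the disk of radius $R$ and in $[-\Delta,\Delta]$, respectively. Define
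$$\rho(z,t)=\rho_{\chi(\cdot-z)}(t),\qquad f_z=\tau(z)\rho(z,\cdot)-1 .$$
We use the norm $\|g\|=\int_{\mathbb R^2}\langle|g(z,\cdot)|\rangle\,dz$. Note that $\|\rho\|\le Cr$.

*Step 2: timing and smoothness.* If $q,z\in\mathcal Q$ and $|q-z|\le R$, then $|\tau(q)-\tau(z)|\le CR/r$. By Cauchy–Schwarz, $P^{-1}\int_{\mathcal Q}\sum|b-\tau(q)|\,dq\le C\sqrt w$. Integrating (4) therefore gives, for every $I$,
$$\int_Z\Big\langle\Big|\int_t^{t+\tau(z_I)}f_{z_I}\Big|\Big\rangle dz\le\frac Cr\big(r^2+\sqrt w+R\big)\le C\delta d.\tag{8}$$
Since $\|\eta'\|_1\le C/\Delta$, we also have
$$\int_Z\langle|f_{z_I}'|\rangle\,dz\le C/\Delta\le C\delta/d.\tag{9}$$

*Step 3: a linear relation.* For $e\in\mathcal E$, use the headings from Lemma 5 to define
$$M_e(z,t)=Wr\sum_{\text{agents}}\int_{\{s:\,e(s)=e\}}\chi(\gamma(s)-z)\,\eta(t-s)\,ds .$$
Every entry occurs within $Wr$ of its agent, and the team's mean entry rate falls short of capacity by at most $w\Lambda$. Thus
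$$\Big\|\rho-\sum_eM_e\Big\|\le Cr\,(r/R+w)\le C\delta r.$$

To compare $M_e(z,t)$ with $M_e(z+he,t)$, pair the time $s$ in the first integral with $s+h$ in the second, whenever the heading equals $e$ throughout $[s,s+h]$. Unpaired times lie within $h$ of a jump, so they make up a fraction at most $Cwh/r$ of the time. For paired times,
$$|\gamma(s+h)-he-\gamma(s)|\le\int_s^{s+h}|\gamma'-e(\cdot)|,$$
and the right side has mean at most $Ch\sqrt w$. Translating $\chi$ by $x$ changes it by at most $C|x|/R$ in $L^1$. Translating $\eta$ by $h$ changes it by at most $Ch/\Delta$. Hence
$$\|M_e(\cdot+he,\cdot)-M_e\|\le Cr\Big(\frac{wh}r+\frac{h\sqrt w}R+\frac h\Delta\Big)\le C\delta r .$$
By translation invariance of the norm, the same holds for the shift $-he$.

Now apply to $\rho$ the product of the $n$ difference operators with shifts $he_1,\dots,he_n$. For each $M_e$, one factor makes it small, and the other factors have norm at most $2$. So
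$$\Big\|\sum_I(-1)^{|I|}\rho(z_I,\cdot)\Big\|\le C\delta r.$$
We have $\tau\le C/r$, $|\tau(z_I)-\tau(z)|\le Ch/r$ and $\sum_I(-1)^{|I|}=0$. It follows that
$$\int_Z\Big\langle\Big|\sum_I(-1)^{|I|}f_{z_I}\Big|\Big\rangle dz\le C(\delta+h)\le C\delta.\tag{10}$$

*Step 4: sparseness.* If $\rho(z,t)\ne0$, some agent comes within $2R$ of $z$ during $[t-\Delta,t+\Delta]$. For fixed $t$, the points $z$ with this property have area at most
$$m(8R\Delta+4\pi R^2)\le C\delta.$$
Therefore
$$\int_Z\langle\mathbf 1[f_z\ne-1]\rangle\,dz\le C\delta.\tag{11}$$

Divide (8) by $d$, multiply (9) by $d$, sum over $I$, and add (10) and (11). At some $z\in Z$, the combined integrand is at most $C\delta$. In view of (7), Lemma 6 applies to the functions $f_{z_I}$, with $f_0=f_z$ and $\alpha=C\delta$. It shows that $|f_z|>1/2$ for a fraction at most $C\delta$ of the time. But $f_z=-1$ for a fraction at least $1-C\delta$ of the time. For small $\delta$ this is a contradiction. ∎

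Theorem 7 uses the fact that an efficient agent has only finitely many headings to choose from. With a disk, every heading is efficient. The same order of delay can then be forced by making the agents commute across a sparse region.

**Theorem 8.** *Let $F$ be the disk, and fix $\mathcal Q$ and $m$. There are $c>0$ and positive smooth densities $\varphi_r$ such that $\overline T_{\rm opt}\ge T_*+cr^{-1/3}$ for all small $r$. For each $k$, the $C^k$ norm of $\varphi_r$ is bounded independently of $r$. The minimum of $\varphi_r$ is of order $r^2$.*

*Proof:* Fix disjoint closed disks $B_1,B_2$ in the interior of $\mathcal Q$, with areas in the ratio $1:(2m-1)$. For a small fixed $\delta$, let $Q_i\subset B_i$ be the concentric disk of area $(1-\delta)|B_i|$. Let $0\le g_i\le1$ be smooth, supported in $B_i$ and equal to $1$ on $Q_i$. With $h=r^{1/3}$, take
$$\sqrt{\varphi_r}\ \propto\ g_1+(1+h)g_2+r .$$
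The stated regularity is immediate, and the $O(r)$ term in Lemma 4 is uniform over this family. Again it suffices to rule out (6). The constants below are independent of $\delta$ and $r$.

On $Q_i$ the ideal period is a constant $\tau_i$ of order $1/r$, and $d=\tau_1-\tau_2$ is of order $h^{-2}$. Keep $\eta$ and $\Delta$ from the previous proof, and put
$$\chi_i=\frac{\mathbf 1_{Q_i}}{|Q_i|},\qquad f_i=\tau_i\rho_{\chi_i}-1,\qquad p_i=\frac{|Q_i|}{\Lambda\tau_i}.$$
Then $p_1=\frac1{2m}+O(\delta)$ and $p_2=1-\frac1{2m}+O(\delta)$. The quantity $p_i(1+f_i(t))$ is the smoothed share of the team's capacity used in $Q_i$.

Conditions (a) and (b) of Lemma 6 hold with $\alpha=C\delta$, by (4) and the bound on $\eta'$. In particular, $|\langle f_i\rangle|\le C\delta$. The sum of the two shares is at most $1$ and has mean $1-O(\delta)$, so
$$\langle|p_1f_1+p_2f_2|\rangle\le C\delta.$$
Apply Lemma 6 with each $f_i$ in turn as $f_0$. For small $\delta$, both $|f_1|$ and $|f_2|$ are at most $1/(4m)$ for at least half of the time.

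At any such time $t$, the share in $Q_1$ is positive and the share in $Q_2$ exceeds $1-1/m$. So every agent makes entries in $Q_2$ during $[t-\Delta,t+\Delta]$, and some agent also makes entries in $Q_1$. While passing between them, that agent spends at least a fixed positive time with its footprint disjoint from $B_1\cup B_2$. Such travel takes a fraction at least $c/\Delta=c\delta h^2$ of the agents' time.

Outside $B_1\cup B_2$ we have $\tau\ge c/r^2$. Entries there with $b>\tau/2$ consequently occur at rate $O(r^2)=O(r)\Lambda$. By (3), the fraction of the agents' time with footprints disjoint from $B_1\cup B_2$ is at most $4w+Cr$. Thus
$$c\delta h^2\le4\delta^6h^2+Ch^3,$$
which fails when $\delta$ and then $r$ are small. ∎

Each $\varphi_r$ satisfies the standing hypotheses of [1]. Theorem 8 therefore shows that, in the model of [1], no remainder estimate $o(r^{-1/3})$ holds uniformly under upper bounds on the density and its derivatives alone.

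## IV. Algorithms and Policies for a Single Agent

In this section $m=1$, and $F$ is any footprint allowed in Section II. We first turn a patrol into a service policy, and then construct the patrol.

### PATROL-SERVICE

- Follow a given patrol, keeping track of progress on a *patrol clock*.
- Whenever the footprint at the current patrol position contains a target, stop the clock, visit the target and return.
- Restart the clock when this footprint is empty.

**Proposition 9.** *Suppose that a patrol sees every point of $\mathcal Q$ in each time interval $[s,s+G)$, where $G=O(1/r)$. For small $r$, PATROL-SERVICE has system time at most $\bar a+O(1)$.*

*Proof:* Each visit stops the clock for at most $C_0r$. Assume that $\theta=2C_0\lambda r\le1/2$. The clock reading $\sigma(t)$ then tends to infinity almost surely.

Insert a target at $(q,t)$, which does not affect $\sigma(t)$. Let $t_+$ be the first time at which the clock reads $\sigma(t)+G$. For $k\ge0$, let $t_k$ be the first time at which it reads $\max(\sigma(t)-kG,0)$, and let $X_k$ be the stopped time in $[t_k,t_+]$. The inserted target waits at most
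$$a^+(q,\sigma(t))+X_0,$$
where $a^+\le G$ is the patrol time until $q$ is next seen.

Let $Y$ be the supremum, over intervals $I$ containing $t$, of the number of arrivals in $I$ minus $2\lambda|I|$. Poisson tail bounds show that $\mathrm E[Y]$ is bounded uniformly in $t$. Every target served in $[t_k,t_+]$ arrived in $[t_{k+1},t_+]$. Hence
$$X_k\le\theta\big((k+2)G+X_{k+1}\big)+C_0rY .$$
The sequence $X_k$ is eventually constant. Iteration gives $X_0\le Cr(G+Y)$, so $\mathrm E[X_0]=O(1)$.

The periodic function $g(s)=\int\varphi(q)a^+(q,s)\,dq$ is at most $G$ and has mean $\bar a$. The expected stopped time before $H$ is at most $C_0r\lambda H$. By Mecke's formula,
$$\frac1\lambda\int_0^H\mathrm E[n(t)]\,dt\le\mathrm E\int_0^Hg(\sigma(t))\,dt+CH\le\int_0^Hg(s)\,ds+GC_0r\lambda H+CH .$$
Divide by $H$ and let $H\to\infty$. ∎

### The Through-Lane Sweep (TLS) Policy

Like the Biased Tile Sweep of [1], [3], this policy works in phases and revisits each tile after an integer number of phases. The new ingredient is a reserve of lanes in each tile, which makes most of the travel between tiles count as correctly timed search.

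Choose coordinates so that a best heading is horizontal. The footprint then contains a vertical segment of length $Wr$ centered at the agent. Let $h\in[r^{1/3},2r^{1/3}]$ be a multiple of $Wr$. Draw a square grid of side $h$, and divide its rows into horizontal *lanes* of width $Wr$. A *tile* is an intersection of positive area between a grid square and $\mathcal Q$. It is *full* if it is the whole square.

For each tile $S$, choose $z_S\in S$ and put
$$K_S=\Big\lceil\frac1{h\sqrt{\varphi(z_S)}}\Big\rceil .$$
A full tile has order $h^{-2}$ lanes, whereas $K_S$ is of order $h^{-1}$. Its lowest $K_S$ lanes are its *through lanes*, numbered from $0$, and the remainder is its *body*. The body of any other tile is the whole tile.

**Circuits.** Circuit $i$ starts at a fixed base point and traverses the rows of full tiles in alternating directions. It crosses $S$ along the center line of through lane $i\bmod K_S$. It then travels once around $\partial\mathcal Q$ and returns to the base, so it meets every tile.

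The $O(h^{-2})$ changes of lane each have length $O(r/h)=O(h^2)$. The moves between rows have total length $O(1)$, because by convexity the left and right ends of the rows each form a sequence with at most one change of monotonicity. By adding waiting time, we give all circuits the same duration
$$h\cdot\#\{\text{full tiles}\}+O(1).$$

**Excursions.** The excursion in $S$ leaves the circuit at a point of $S$. It follows the lane center lines within the body in alternating directions, travels around the boundary of the body, and returns.

This sees the whole body, since each of its points is within vertical distance $Wr/2$ of a center line inside the body or of the boundary. Chord lengths of a convex set are unimodal, so the center lines have total length at most $|\text{body}|/(Wr)+O(h)$. The remaining motion has length $O(h)$. We pad the excursion to a fixed duration
$$\ell_S=\frac{|\text{body}|}{Wr}+C_1h=O(1/h).$$

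**Offsets.** For each integer $K$, lay intervals of lengths $\ell_S$ end to end, one for each tile with $K_S=K$. Cut their union into $K$ equal parts, numbered $0,\dots,K-1$. Let $o_S$ be the number of the part in which the interval of $S$ begins.

> **Algorithm 1: TLS Policy**
>
> Apply PATROL-SERVICE to the following patrol.
>
> For each phase $i=0,1,2,\dots$, follow circuit $i$. On first reaching a tile $S$ with $i\equiv o_S\pmod{K_S}$, make its excursion.

**Theorem 10.** *For a single agent, any footprint allowed in Section II, and any Lipschitz density bounded away from zero,*
$$\overline T_{\rm TLS}\le T_*+O(r^{-1/3}).$$

*Proof:* Write $K(q)=K_S$ for $q\in S$. One through lane of $S$ has length $h$, which equals the total area of its through lanes divided by $WrK_S$. Also, $\sum_SC_1h/K_S=O(1)$. The mean duration of a phase is therefore
$$D=\frac1{Wr}\int_{\mathcal Q}\frac{dq}{K(q)}+O(1)=\Theta(h^{-2}).$$

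Consider the tiles with a given value of $K_S$. By the choice of offsets, their excursion time in any run of consecutive phases differs from its mean by at most $2\max_S\ell_S=O(1/h)$. There are $O(1/h)$ values of $K_S$. Hence any $j$ consecutive phases last $jD+O(h^{-2})$, uniformly in $j$.

Each point $q$ has a scheduled sighting once every $K(q)$ phases, on a through lane or on an excursion. The gaps between these sightings have mean $K(q)D=\Theta(h^{-3})$ and deviate from it by $O(h^{-2})$. Other sightings only reduce the age. Thus
$$\langle a(q,\cdot)\rangle\le\frac{(K(q)D)^2+O(h^{-4})}{2K(q)D}=\frac{K(q)D}2+O(1/h),$$
and
$$\bar a\le\frac1{2Wr}\Big(\int\varphi K\Big)\Big(\int\frac1K\Big)+O(1/h).$$

Write $hK\sqrt\varphi=1+\epsilon$. The Lipschitz condition gives $|\epsilon|\le Ch$. The first-order errors cancel in the product:
$$\Big(\int\varphi K\Big)\Big(\int\frac1K\Big)=\Big(\Phi+\int\sqrt\varphi\,\epsilon\Big)\Big(\Phi-\int\sqrt\varphi\,\epsilon+O(h^2)\Big)=\Phi^2+O(h^2).$$
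So $\bar a\le T_*+O(h^2/r+1/h)=T_*+O(r^{-1/3})$. All gaps are $O(1/r)$, and Proposition 9 completes the proof. ∎

For a uniform density, repeating a single sweep of length $|\mathcal Q|/(Wr)+O(1)$ gives system time at most $T_*+O(1)$, by Proposition 9. Some condition such as (V) is therefore necessary in Theorem 7.

## V. Multiple Agents with Equitable Regions of Dominance

We use the partition strategy of [1]. Cut $\mathcal Q$ by parallel lines into convex regions $\mathcal V_1,\dots,\mathcal V_m$ with $\int_{\mathcal V_j}\sqrt\varphi=\Phi/m$. Agent $j$ runs TLS in $\mathcal V_j$ with the conditional density, and ignores targets elsewhere. We call this policy TLS/ERD.

**Theorem 11.** *For every $m$, every footprint allowed in Section II, and every Lipschitz density bounded away from zero,*
$$T_*-O(r)\le\overline T_{\rm opt}\le\overline T_{\rm TLS/ERD}\le T_*+O(r^{-1/3}).$$
*If $F$ is directional and (V) holds, then*
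$$\overline T_{\rm opt}=\frac{1}{2mvrW}\Big(\int_{\mathcal Q}\sqrt\varphi\Big)^2+\Theta(r^{-1/3}).$$

*Proof:* Let $\pi_j=\int_{\mathcal V_j}\varphi$. Theorem 10 gives
$$\overline T_{\rm TLS/ERD}\le\sum_j\pi_j\,\frac{\Phi^2}{2vrW\,m^2\pi_j}+O(r^{-1/3})=T_*+O(r^{-1/3}).$$
The general lower bound follows from Lemmas 3 and 4. The sharper one is Theorem 7. ∎

Wind makes a disk behave like a directional sensor. Suppose that the admissible ground velocities are
$$\{y:\ |y-(V,0)|\le v\},\qquad 0<V<v.$$
Targets remain fixed on the ground, and constants may now depend on $V$ and $v$.

**Theorem 12.** *Let the footprint be a disk of radius $r$, and let $0<V<v$. Suppose that $\varphi$ is Lipschitz, bounded away from zero, and not a function of the along-wind coordinate $q_1$ alone. Then*
$$\overline T_{\rm opt}=\frac{1}{4mr\sqrt{v^2-V^2}}\Big(\int_{\mathcal Q}\sqrt\varphi\Big)^2+\Theta(r^{-1/3}).$$

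*Proof:* We use the classical decomposition of travel time in wind into a Euclidean norm and a linear term [12]. Put
$$\tilde v=\sqrt{v^2-V^2},\qquad \mu=V/\tilde v^2,\qquad L=\operatorname{diag}(v/\tilde v^2,\ 1/\tilde v).$$
Expanding squares shows that $y$ is admissible exactly when $|Ly|\le1+\mu y_1$. The map
$$(p,t)\mapsto(Lp,\ t+\mu p_1)$$
is therefore a bijection from admissible trajectories in wind to trajectories in $L\mathcal Q$ of speed at most $1$. It preserves periods and piecewise linearity.

The new footprint is a noncircular ellipse with $W=2v/\tilde v^2$ and best headings $\pm(0,1)$. The new density satisfies (V), because a Lipschitz function on a convex body with $\partial_2\varphi=0$ almost everywhere depends only on $q_1$. The new leading term is
$$\frac{\Phi^2\det L}{2mrW}=\frac{\Phi^2}{4mr\tilde v}.$$

A sighting of $q$ at time $t$ becomes a sighting of $Lq$ at time $t+\mu q_1+O(r)$. Corresponding patrols thus have mean ages, and longest unseen intervals, that differ by $O(r)$. So the patrol lower bound in Theorem 7 transfers to the wind model, and so do the patrols underlying TLS/ERD.

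Finally, the proofs of Lemma 3 and Proposition 9 use only that the velocity set is compact and convex and contains a neighborhood of zero. They apply in wind, and convert the two patrol bounds into the stated bounds on the system time. ∎

## VI. Conclusions

Table I collects the results for Lipschitz densities bounded away from zero.

**Table I. Optimal system time minus its leading term, as $r\to0^+$.**

| Sensor and motion | Density | Remainder |
|---|---|---|
| Symmetric convex polygon or noncircular ellipse | Fixed, satisfying (V) | $\Theta(r^{-1/3})$ |
| Disk, steady wind with $0<V<v$ | Fixed, varying across the wind | $\Theta(r^{-1/3})$ |
| Disk, still air | Fixed | $O(r^{-1/3})$ |
| Disk, still air | Family of Theorem 8, with $\min\varphi_r\to0$ | $\Omega(r^{-1/3})$ |

In the first two settings, the trade-off between transitions and accurate frequencies belongs to the problem itself. Feedback, randomization and cooperation cannot reduce the relative error of the square-root law below order $r^{2/3}$, and a fixed patrol in each region of dominance attains that order.

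Two questions remain open here. One is whether the remainder, multiplied by $r^{1/3}$, converges. The other is its order for a fixed Lipschitz density with a disk in still air. In that case strokes can bend at little cost, and Lemma 5 does not apply.
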